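# The Complexity of Conflict-Based Search with Positive Constraints: A Short Proof by Counting Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Conflict-Based Search (CBS) is a standard optimal algorithm for Multi-Agent Path Finding (MAPF). For CBS with positive constraints, Gordon, Filmus, and Salzman (2021) bounded the size of the search tree by $O((en)^{kC})$ on solvable instances with $n\ge 4$ vertices, $k$ agents and optimal makespan $C$. Their derivation uses a bivariate recurrence, an asymptotic analysis of its generating function and a numerical check. We prove the bound in a few lines and without these tools. Two nodes of the tree never store the same set of paths, so it suffices to count sets of paths. This shows that the tree has fewer than $2n^{kC}$ nodes, and fewer than $2\cdot 5^{kC}$ on 4-connected grids. The proof covers both vertex- and edge-constraints and allows any tie-breaking rule.

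## 1 Introduction

In *Multi-Agent Path Finding* (MAPF), $k$ agents must travel from their start vertices to their goal vertices in an $n$-vertex graph (Stern et al. 2019). At each time-step every agent waits or crosses an edge. Two agents may neither share a vertex nor swap places along an edge. The usual objectives are the latest arrival time, called the *makespan*, and the total of the arrival times, called the *sum-of-costs*.

Both objectives are NP-hard to optimize (Yu 2016), yet *Conflict-Based Search* (CBS) often does so in practice (Sharon et al. 2015). CBS plans for each agent separately and branches whenever two paths conflict. In the version with *positive constraints*, also known as *disjoint splitting* (Li et al. 2019), one branch reserves the disputed location for an agent and the other denies it to that agent.

Gordon, Filmus, and Salzman (2021) studied the worst case of this version. Their main result (Prop. 1 there) bounds the size of the search tree by $O((en)^{kC})$, where $C$ is the optimal makespan and $n\ge4$. They reach it by counting the ways in which constraints can accumulate along a branch. As they point out, their asymptotic estimate of this count is supported empirically and is not formally proved. We are not aware of a later proof.

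In this work we count the paths that CBS stores instead. Branching sends each set of paths to at most one child, and sends the parent's own set to neither. Hence no set of paths is stored twice. CBS branches only on sets of makespan at most $C$, and there are at most $n^{kC}$ of these. This is the entire proof, and Sec. 3 gives it in detail.

The argument applies to every solvable instance. It removes the factor $e^{kC}$, and it allows $n$ to be replaced by $\Delta+1$, where $\Delta$ is the maximum degree. In Sec. 4 we extend it to the sum-of-costs objective. We also show there that, if tie-breaking is arbitrary, the bound is false without positive constraints.

## 2 Setting and Background

Let $G$ be a simple graph with $n$ vertices and maximum degree $\Delta\le n-1$. The agents $a_1,\dots,a_k$ have distinct starts $s_i$ and distinct goals $g_i$. A *path* for $a_i$ is a sequence of vertices $p(0),p(1),\dots$ that begins at $s_i$ and is eventually constant at $g_i$, with consecutive entries equal or adjacent. Its *arrival time* $\mathcal T(p)$ is the first time from which it is constant.

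A *solution* $\mathcal P=(p_1,\dots,p_k)$ consists of one path per agent, and may contain conflicts. Its *cost* is $\max_i\mathcal T(p_i)$ under the makespan objective and $\sum_i\mathcal T(p_i)$ under the sum-of-costs objective.

We describe both kinds of conflict in terms of *events*. The event $\langle a,v,t\rangle$ occurs if agent $a$ is at $v$ at time $t$. The event $\langle a,u,v,t\rangle$, where $u\ne v$, occurs if $a$ is at $u$ at time $t$ and at $v$ at time $t+1$. A *conflict* is a pair of events of the form

$$\{\langle a_i,v,t\rangle,\ \langle a_j,v,t\rangle\}\qquad\text{or}\qquad\{\langle a_i,u,v,t\rangle,\ \langle a_j,v,u,t\rangle\},\qquad i\neq j.$$

A solution *contains* a conflict if both events occur in it, and is *feasible* if it contains no conflict. Throughout, we assume that a feasible solution exists. The *optimal cost* is the least cost of a feasible solution.

### 2.1 CBS with Positive Constraints

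A *positive constraint* requires an event and a *negative constraint* forbids one. CBS grows a binary *constraint tree* (CT), in which every node carries a set of constraints. The root carries none. We say that a node *admits* a solution if the solution obeys the node's constraints.

Each node $N$ *stores* a cheapest solution $\mathcal P_N$ among those that it admits. Since every constraint concerns one agent, the low-level search obtains $\mathcal P_N$ by taking a shortest permitted path for each agent. A node that admits no solution is discarded. Any other node is *open* until it is split.

In each iteration CBS selects an open node $N$ whose stored solution is cheapest. If $\mathcal P_N$ is feasible, it is returned. Otherwise, CBS picks a conflict $\{\alpha,\beta\}$ contained in $\mathcal P_N$ and *splits* $N$ into two children. Both inherit the constraints of $N$, and in addition:

1. The *negative child* forbids $\alpha$.
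2. The *positive child* requires $\alpha$, and accordingly forbids $\beta$.

Li et al. (2019) exclude all other agents from the reserved location. To cover this, we let the positive child carry further constraints, provided that they hold in every feasible solution in which $\alpha$ occurs. The choice of the conflict, the choice of $\alpha$ within it, and tie-breaking at both levels are arbitrary.

The *high-level search complexity* is the number of CT nodes generated. We include discarded nodes in this number.

### 2.2 Earlier Analyses

The analysis of Sharon et al. (2015), in the corrected form given by Gordon, Filmus, and Salzman (2021), bounds the depth of the CT by the number $nkC$ of possible vertex-constraints. This gives $O(2^{nkC})$ nodes.

Gordon, Filmus, and Salzman track the numbers $r$ and $s$ of negative and positive constraints that remain available, and arrive at the recurrence

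$$T(r,s)\le T(r-1,s)+T(r-2,s-1)+1. \tag{1}$$

The argument $r-2$ reflects the splitting rule above, in which the positive child settles both events of the conflict. For $r=nkC$ and $s=kC$ they obtain $O((knC)^{kC})$ by induction. To reach $O((en)^{kC})$ they compute the generating function of Eq. 1, evaluate the contributions of three critical points by the method of Pemantle and Wilson (2008), and identify the relevant contribution numerically.

Our proof uses none of these results, but its ingredients have precedents. Li et al. (2019) introduced positive constraints precisely to make the two children disjoint and avoid duplicated search. Partitioning a solution space so that no solution is produced twice is the principle behind the ranking procedures of Murty (1968) and Lawler (1972). Lemma 2 below is the usual optimality argument for CBS (Sharon et al. 2015). Our contribution is to observe that these ideas already bound the size of the CT.

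## 3 CBS's Complexity Analysis by Counting Solutions

### 3.1 No Solution Is Stored Twice

**Observation 1.** *Suppose that a node $N$ is split. Then:*

- *(i) No solution is admitted by both children.*
- *(ii) Neither child admits $\mathcal P_N$.*
- *(iii) Every feasible solution admitted by $N$ is admitted by a child.*

*Proof.* For (i), one child forbids $\alpha$ and the other requires it. For (ii), both $\alpha$ and $\beta$ occur in $\mathcal P_N$, and each child forbids one of them. For (iii), if $\alpha$ does not occur in the solution, the negative child admits it. If $\alpha$ occurs, then by feasibility $\beta$ does not, and the positive child admits it. ∎

**Lemma 1.** *Distinct CT nodes store distinct solutions.*

*Proof.* Fix a solution $\mathcal P$. If a node admits $\mathcal P$, so does its parent. Hence, by (i), the nodes that admit $\mathcal P$ form a single chain descending from the root. A node that stores $\mathcal P$ lies on this chain, and by (ii) it is the chain's last node. ∎

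**Lemma 2.** *Every node selected by CBS stores a solution whose cost is at most the optimal cost.*

*Proof.* Fix an optimal feasible solution $\mathcal P^*$. The root admits $\mathcal P^*$, so by (iii) some open node admits it at the start of every iteration. That node stores a solution no more expensive than $\mathcal P^*$, and CBS selects a cheapest open node. ∎

### 3.2 Upper-Bound on the Size of the CT

Let $W$ be the number of solutions, feasible or not, whose cost is at most the optimal cost. By Lemmas 1 and 2, the nodes that CBS splits store distinct solutions from among these $W$. None of them stores $\mathcal P^*$, which is feasible. So there are at most $W-1$ splits. Each split adds two nodes, and therefore, under either objective,

$$|\mathrm{CT}|\le 2W-1. \tag{2}$$

**Proposition 1.** *Consider a solvable instance with $n$ vertices, maximum degree $\Delta$, $k$ agents and optimal makespan $C$. Under the makespan objective, every execution of CBS with positive constraints satisfies*

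$$|\mathrm{CT}|<2(\Delta+1)^{kC}\le 2n^{kC}.$$

*In particular, its high-level search complexity is $O((en)^{kC})$.*

*Proof.* A solution of makespan at most $C$ is determined by the first $C$ steps of each of the $k$ agents. Each step is a wait or one of at most $\Delta$ moves. Thus $W\le(\Delta+1)^{kC}$, and Eq. 2 applies. ∎

This completes the proof of the main result. The rest of the paper gives consequences and complements.

### 3.3 Comparison of Bounds

For 4-connected grids, Gordon, Filmus, and Salzman state the bound $O((eC)^{2kC})$. Taking $\Delta\le4$ in Prop. 1 makes the base a constant, which is smaller than $e^2$.

**Corollary 1.** *In the setting of Prop. 1, if $G$ is a 4-connected grid, with or without obstacles, then $|\mathrm{CT}|<2\cdot5^{kC}$.*

Table 1 evaluates the bounds on four of their benchmark settings.

| Benchmark | $n$ | $k$ | $C$ | $\log_2 2^{nkC}$ | $\log_2 (en)^{kC}$ | $\log_2 5^{kC}$ |
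|---|---|---|---|---|---|---|
| Warehouse | 9,776 | 8 | 120 | $9.4\cdot10^6$ | $1.4\cdot10^4$ | $2.2\cdot10^3$ |
| Room | 206,642 | 8 | 400 | $6.6\cdot10^8$ | $6.1\cdot10^4$ | $7.4\cdot10^3$ |
| Empty | 2,304 | 64 | 70 | $1.0\cdot10^7$ | $5.7\cdot10^4$ | $1.0\cdot10^4$ |
| Random | 3,687 | 64 | 100 | $2.4\cdot10^7$ | $8.5\cdot10^4$ | $1.5\cdot10^4$ |

*Table 1: Logarithms of the depth-based bound, the generating-function bound and Cor. 1, with constant factors omitted. The parameters are taken from Table 1 of Gordon, Filmus, and Salzman (2021).*

## 4 Summary and Discussion

### 4.1 Summary

With positive constraints, CBS never stores a solution twice. Its tree is therefore less than twice as large as the set of solutions whose cost does not exceed the optimum. Any estimate of the size of that set gives a complexity bound through Eq. 2.

### 4.2 Edge-Constraints

The recurrence-based analysis treats vertex-constraints first, and its bound grows to $O((9en)^{kC})$ on grids when edge-constraints are added. Obs. 1 does not depend on the kind of conflict, so Prop. 1 and Cor. 1 already include edge-constraints.

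### 4.3 The Sum-of-Costs Objective

For this objective, Gordon, Filmus, and Salzman state the bound $O((en)^{C'})$, where $C'=kC$ is an upper-bound on the optimal sum-of-costs. Eq. 2 gives a bound in terms of the optimal cost itself.

**Claim 1.** *On a solvable instance with optimal sum-of-costs $S$, every execution of CBS with positive constraints under that objective satisfies $|\mathrm{CT}|<4(2n)^S$.*

*Proof.* Encode a solution as a word. For each agent $a_i$ in turn with $\mathcal T(p_i)\ge1$, write the name $a_i$ followed by the vertices $p_i(1),\dots,p_i(\mathcal T(p_i)-1)$. An agent whose name is absent never leaves its goal, so the word determines the solution. The length of the word is the solution's cost, and the alphabet has $n+k\le2n$ letters. Hence $W\le\sum_{j=0}^S(2n)^j<2(2n)^S$, and Eq. 2 applies. ∎

### 4.4 The Role of Positive Constraints

Like the bound of Gordon, Filmus, and Salzman, Prop. 1 assumes positive constraints. In *basic* CBS one child forbids $\alpha$ and the other only forbids $\beta$, so Obs. 1(i) fails. We now show that the assumption cannot be dropped from a bound that covers all executions.

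**Claim 2.** *For every $h\ge1$ there is an instance with $n=6h+10$, $k=2$ and optimal makespan $C=4$ on which basic CBS, with suitable tie-breaking at both levels, generates at least $2^h$ nodes.*

*Proof.* Arrange the vertices in five layers: $\{s_1,s_2\}$, three inner layers of $2h+2$ vertices each, and $\{g_1,g_2\}$. Join consecutive layers completely. We use only paths that advance one layer per step. These are shortest paths, and they have no edge-conflicts.

Call a vertex *free* at a CT node if none of the node's constraints mentions it. A node of depth at most $2h$ has at most $2h$ constraints, so each inner layer has at least two free vertices. At such a node, an agent can be *routed through* any free inner vertex $y$ of the other agent's path. By this we mean that it uses $y$, and in the remaining two inner layers it uses free vertices off the other path.

Call a node *good* if its two paths share exactly one vertex and, on at least one of the paths, the other two inner vertices are free. Routing an agent as above produces a good node, and the root can be chosen to be good.

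Consider a good node of depth at most $2h-2$. Let agent $a$ have the two free unshared vertices $y$ and $z$, and let $b$ be the other agent. In the child that constrains $b$, route $b$ through $y$. Now split this child at its only conflict, which is at $y$. In the branch that constrains $b$, route $b$ through $z$. In the branch that constrains $a$, route $a$ through one of the two free inner vertices of $b$'s path. The node thus has two good grandchildren.

It follows that there are $2^h$ good nodes at depth $2h$. All nodes used have cost 4, which is the least possible, so CBS may generate them all before it selects a feasible node. ∎

On these instances $(en)^{kC}=(en)^8$ is polynomial in $n$, while $2^h$ is exponential. The example relies on unfavorable tie-breaking. It leaves open whether basic CBS obeys a bound like Prop. 1 when ties are broken in favor of fewer conflicts.

## Appendix A: An Elementary Bound on the Recurrence

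The recurrence plays no part in our proof. For completeness, we also prove the estimate $T(ns,s)=O((en)^s)$ that Gordon, Filmus, and Salzman derive from it. We use the exponential weights familiar from the textbook proof of $\sum_{j\le s}\binom rj\le(er/s)^s$.

**Claim 3.** *Suppose that $T(r,s)\le1$ when $r=0$ or $s=0$, that $T(1,s)\le3$ for $s\ge1$, and that Eq. 1 holds for $r\ge2$ and $s\ge1$. Then $T(ns,s)<2(en)^s$ for all integers $n\ge1$ and $s\ge0$.*

*Proof.* Put $B(r,s)=2(1+1/n)^r n^s$. We show that $T(r,s)+1\le B(r,s)$ by induction on $r$. The boundary cases hold because $B(r,s)\ge2$ always, and $B(1,s)\ge2(n+1)\ge4$ for $s\ge1$. In all other cases,

$$T(r,s)+1\le B(r-1,s)+B(r-2,s-1)\le\Bigl(1+\frac1n\Bigr)B(r-1,s)=B(r,s).$$

Finally, $(1+1/n)^n\le e$ gives $B(ns,s)\le2(en)^s$. ∎
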